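\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\brh}{\bm{\varrho}}
\newcommand{\dT}{d_{\mathrm{T}}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Two-Point Identity for the Convergence of the\\
Fokker-Planck Proximal Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

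\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the block co-ordinate iteration of Caluya
and Halder for the Fokker-Planck equation is a strict contraction in
the Thompson metric, and has a unique fixed point. The usual proofs for
such iterations estimate the two half-steps separately and chain the
estimates. Instead, we observe that on any given pair of vectors, a
full step acts on their ratio exactly as one positive matrix followed
by a power. The contraction then follows from a single inequality: a
weighted mean lies between its extreme terms. The same computation
gives the best contraction constant and the cases of equality. We also
verify directly that the limit solves the proximal problem.
\end{abstract}

\section{Introduction}
Given a diffusion with gradient drift and a random initial state, the
probability density function (PDF) of the state solves a Fokker-Planck
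equation. One way to propagate this PDF is to take proximal steps in
the Wasserstein metric, known as the \emph{Jordan-Kinderlehrer-Otto
(JKO) scheme} \cite{jko}. With entropic regularization, each step
becomes a matrix scaling problem \cite{peyre15,karlsson}. Caluya and
Halder \cite{ch} carry this out on a weighted point cloud, where one
step amounts to iterating the map
\begin{equation}
\bth(\bz):=\Big(\bxi\oslash\big(\bG^{\top}(\bp\oslash(\bG\bz))\big)\Big)^{r},
\quad \bz\in\R^{N}_{>0}.
\label{theta}
\end{equation}
Here the matrix $\bG$ and the vector $\bxi$ have positive entries, the
vector $\bp\geq\bm{0}$ is nonzero, $0<r<1$, and divisions and powers
are element-wise. Their main result \cite[Theorem 2]{ch} states that
$\bth$ is strictly contractive in the Thompson metric and has a unique
fixed point.

The proof in \cite{ch}, and its variant in \cite[Theorem 3]{ch2},
factor the iteration into elementary maps and appeal to linear and
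nonlinear Perron-Frobenius theory. Both regroup
$\bG^{\top}(\bp\oslash(\bG\bz))$ so that $\bG^{\top}$ acts on $\bp$
alone, which changes the map (see Section V). The theorem is
nevertheless true, and valid arguments are available in the literature
on unbalanced optimal transport. They are phrased in the Thompson metric
\cite{chizat} or, after taking logarithms, in the supremum norm
\cite{sejourne,pham,peyre25}. The case (\ref{theta}), in which only one
marginal is relaxed, is treated in \cite{fukunaga,ouyang}. The simplest
version that we know of is \cite[Proposition 11.12]{peyre25}. There, a
half-step in logarithmic co-ordinates is shown to be Lipschitz because
it reverses order and turns constant shifts into constant shifts. The
bounds for the two half-steps are then chained, and Banach's theorem is
applied. Equivalently, one can chain the two order reversals to see
that $\bth$ is monotone, and then use its homogeneity. For $r=1$, this
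viewpoint goes back to \cite{menon,bps}.

In this paper, we do not estimate the half-steps at all. Bringing
$\bp\oslash(\bG\bz)$ and $\bp\oslash(\bG\bv)$ to a common denominator
produces one positive matrix $\bS$, depending on the pair $(\bz,\bv)$,
such that
\begin{equation}
\bth(\bz)\oslash\bth(\bv)=\big((\bS\bz)\oslash(\bS\bv)\big)^{r}.
\label{identity}
\end{equation}
The two reciprocals in (\ref{theta}) thus cancel before any inequality
is written. What is left is one bound on a weighted mean, with no
half-step lemma, no order reversal, and no theory of cones. This is the
sense in which the proof is simpler. The gain over \cite{peyre25} is in
the number of steps rather than in printed length, since that proof is
already short, and both end with Banach's theorem. Our whole proof is in
Section IV-C, which can be read from (\ref{theta}) alone.

The ingredients have precedents. Bounding a weighted mean by its
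extreme terms, once per half-step, goes back to Sinkhorn
\cite{sinkhorn}. For $\bz=\bv$, the matrix $\bS$ is the symmetric factor
in the Jacobian of the Sinkhorn map \cite[Lemma 4.3]{pauwels}, and
related forward-backward Markov kernels are used along Sinkhorn orbits
in \cite{akyildiz}. Our contribution is to use the exact two-point form
(\ref{identity}), which we have not seen stated, in place of the
half-step estimates.

\section{Preliminaries}
The following quantity is needed only for the optimality conditions in
Section IV-A.

\begin{definition}\label{DefKL}
Let $\bm{a}\geq\bm{0}$ and $\bm{b}>\bm{0}$ be vectors, or matrices, of
the same size and with the same sum of entries. Their Kullback-Leibler
divergence is
\[
\KL(\bm{a}\parallel\bm{b}):=\langle\bm{a},\log(\bm{a}\oslash\bm{b})\rangle,
\]
with $0\log 0:=0$. Summing the inequality $s\log(s/t)\geq s-t$, which
is strict for $s\neq t$, shows that $\KL(\bm{a}\parallel\bm{b})\geq 0$,
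with equality only for $\bm{a}=\bm{b}$.
\end{definition}

\subsubsection*{Notations}
We write $\odot$ and $\oslash$ for the element-wise product and
quotient. Powers, $\exp$, $\log$ and inequalities also act entry by
entry. The bracket $\langle\bm{a},\bm{b}\rangle$ is the sum of the
entries of $\bm{a}\odot\bm{b}$, the vector of ones is $\bm{1}$, and
$\diag(\bm{a})$ is the diagonal matrix with diagonal $\bm{a}$.

\section{JKO Canonical Form}
We briefly recall where (\ref{theta}) comes from; no proof below relies
on this section. For a potential $\psi:\R^{n}\to(0,\infty)$ and
$\beta>0$, the equation to be solved is
\begin{equation}
\frac{\partial\rho}{\partial t}=\nabla\cdot(\rho\nabla\psi)+\beta^{-1}\Delta\rho .
\label{FPK}
\end{equation}
With time step $h>0$ and the 2-Wasserstein metric $W$, the JKO scheme
selects $\varrho_{k}$ as the PDF that minimizes
\begin{equation}
\frac{1}{2}W^{2}(\varrho_{k-1},\varrho)
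+h\int_{\R^{n}}(\psi+\beta^{-1}\log\varrho)\,\varrho\,\mathrm{d}\bx .
\label{JKO}
\end{equation}
Under the hypotheses of \cite{jko}, these PDFs approach the solution of
(\ref{FPK}) as $h\downarrow 0$.

\section{Main Results}
Fix the time index $k$. In \cite{ch}, the data for one step are points
$\bx^{i}_{k-1},\bx^{i}_{k}\in\R^{n}$, $i=1,\dots,N$, and a nonzero
vector of weights $\bp:=\brh_{k-1}\in\R^{N}_{\geq 0}$. Put
$C_{ij}:=\|\bx^{i}_{k}-\bx^{j}_{k-1}\|_{2}^{2}$ and
$\psi_{i}:=\psi(\bx^{i}_{k-1})$, and let
$F(\brh):=\langle\bm{\psi}+\beta^{-1}\log\brh,\brh\rangle$ for
$\brh\geq\bm{0}$. For $\epsilon>0$, the regularized version of
(\ref{JKO}) is to minimize
\begin{equation}
J(\bM):=\tfrac{1}{2}\langle\bm{C},\bM\rangle
+\epsilon\langle\bM,\log\bM\rangle+hF(\bM^{\top}\bm{1})
\label{primal}
\end{equation}
over the matrices $\bM\geq\bm{0}$ with $\bM\bm{1}=\bp$. The proximal
update $\brh_{k}$ is $\bM^{\top}\bm{1}$ at the minimizer. The data in
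(\ref{theta}) are
\begin{equation}
\bG:=e^{-\bm{C}/(2\epsilon)},\quad
\bxi:=e^{-\beta\bm{\psi}-\bm{1}},\quad
r:=\frac{1}{1+\beta\epsilon/h},
\label{data}
\end{equation}
with element-wise exponentials. The dual problem is to maximize
\begin{equation}
G(\bla_{0},\bla_{1}):=\langle\bla_{0},\bp\rangle-F^{\star}(-\bla_{1})
-\frac{\epsilon}{h}\,\by^{\top}\bG\bz
\label{dual}
\end{equation}
over\footnote{The constraints $\bla_{0},\bla_{1}\geq\bm{0}$ printed in
\cite{ch} must be omitted, as they are in \cite{ch2}. For $N=1$ and
$p=1$, the system (\ref{system}) gives $z=\xi^{h/(\beta\epsilon)}<1$,
so that $\lambda_{1}<0$.} $\bla_{0},\bla_{1}\in\R^{N}$, where
$F^{\star}$ is the convex conjugate of $F$, and
\begin{equation}
\by:=\exp(h\bla_{0}/\epsilon),\qquad \bz:=\exp(h\bla_{1}/\epsilon).
\label{yz}
\end{equation}

\subsection{Conditions for Optimality}
We first recover \cite[Theorem 1]{ch}, which explains why the fixed
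point of $\bth$ is of interest. In place of strong duality, we use a
Pythagorean identity of the kind introduced by Csisz\'ar
\cite{csiszar}.

\begin{theorem}\label{ThmOpt}
Let $\bp>\bm{0}$. A pair $(\bla_{0},\bla_{1})$ maximizes (\ref{dual})
if and only if the vectors (\ref{yz}) satisfy
\begin{subequations}\label{system}
\begin{align}
\by\odot(\bG\bz)&=\bp,\label{sysa}\\
\bz\odot(\bG^{\top}\by)&=\bxi\odot\bz^{-\beta\epsilon/h}.\label{sysb}
\end{align}
\end{subequations}
In that case, $\bM^{\opt}:=\diag(\by)\,\bG\diag(\bz)$ is the unique
minimizer of (\ref{primal}), and $\brh_{k}=\bz\odot(\bG^{\top}\by)$.
\end{theorem}

\begin{proof}
The supremum defining $F^{\star}(-\bla_{1})$ is attained at
$\brh=\bxi\odot e^{-\beta\bla_{1}}$, and equals
$\beta^{-1}\langle\bxi,e^{-\beta\bla_{1}}\rangle$. So $G$ is smooth and
concave, and its maximizers are the common zeros of
\begin{align*}
\nabla_{\bla_{0}}G&=\bp-\by\odot(\bG\bz),\\
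\nabla_{\bla_{1}}G&=\bxi\odot\bz^{-\beta\epsilon/h}-\bz\odot(\bG^{\top}\by).
\end{align*}
This gives (\ref{system}). By (\ref{sysa}), $\bM^{\opt}$ is feasible.
Its vector of column sums, say $\brh^{\opt}$, is the common value of
the two sides of (\ref{sysb}). For feasible $\bM$ and
$\brh:=\bM^{\top}\bm{1}$, (\ref{data}) yields
\[
J(\bM)=\epsilon\langle\bM,\log(\bM\oslash\bG)\rangle
+\tfrac{h}{\beta}\langle\brh,\log(\brh\oslash\bxi)-\bm{1}\rangle .
\]
Substitute $\Gamma_{ij}=M^{\opt}_{ij}/(y_{i}z_{j})$ and
$\bxi=\brh^{\opt}\odot\bz^{\beta\epsilon/h}$. The terms
$\pm\epsilon\langle\brh,\log\bz\rangle$ cancel, leaving
\begin{align*}
J(\bM)={}&\epsilon\,\KL(\bM\parallel\bM^{\opt})
+\tfrac{h}{\beta}\,\KL(\brh\parallel\brh^{\opt})\\
&+\langle\bp,\epsilon\log\by-\tfrac{h}{\beta}\bm{1}\rangle .
\end{align*}
The last term does not depend on $\bM$. By Definition \ref{DefKL}, the
minimum is attained at $\bM^{\opt}$ and nowhere else.
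\end{proof}

The hypothesis $\bp>\bm{0}$ is forced by (\ref{yz}) and (\ref{sysa}).
It is not needed for convergence.

\subsection{Algorithm}
The procedure \textsc{ProxRecur} \cite[Algorithm 1]{ch} solves
(\ref{sysa}) for $\by$ and (\ref{sysb}) for $\bz$ in turn. From any
$\bz^{(1)}\in\R^{N}_{>0}$, it computes, for $\ell=1,2,\dots$,
\begin{equation}
\begin{aligned}
\by^{(\ell)}&:=\bp\oslash(\bG\bz^{(\ell)}),\\
\bz^{(\ell+1)}&:=\big(\bxi\oslash(\bG^{\top}\by^{(\ell)})\big)^{r}.
\end{aligned}
\label{iteration}
\end{equation}
Thus $\bz^{(\ell+1)}=\bth(\bz^{(\ell)})$. If stopped at index $\ell$,
it returns $\brh^{(\ell)}:=\bz^{(\ell)}\odot(\bG^{\top}\by^{(\ell)})$.
Since $\bG>\bm{0}$ and $\bp\geq\bm{0}$ is nonzero, all denominators are
positive, and $\bth$ maps $\R^{N}_{>0}$ into itself.

\subsection{Convergence}
We need the definition of the metric and the contraction principle,
which is the only result quoted without proof.

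\begin{definition}[Thompson metric \cite{thompson}]
For $\bz,\bv\in\R^{N}_{>0}$,
\[
\dT(\bz,\bv):=\max_{j}\big|\log(z_{j}/v_{j})\big|
=\|\log\bz-\log\bv\|_{\infty}.
\]
This metric is complete, since $\log$ is an isometry onto
$(\R^{N},\|\cdot\|_{\infty})$.
\end{definition}

\begin{proposition}[Banach \cite{banach}]\label{Banach}
A self-map of a nonempty complete metric space with Lipschitz constant
less than one has exactly one fixed point, and every orbit converges to
it.
\end{proposition}

\begin{theorem}\label{ThmConv}
Let $\bG\in\R^{N\times N}_{>0}$, $\bxi\in\R^{N}_{>0}$,
$\bp\in\R^{N}_{\geq0}\setminus\{\bm{0}\}$, and $0<r<1$. For all
$\bz,\bv\in\R^{N}_{>0}$, the map (\ref{theta}) satisfies
\begin{equation}
\dT\big(\bth(\bz),\bth(\bv)\big)\leq r\,\dT(\bz,\bv).
\label{contraction}
\end{equation}
It has a unique fixed point $\bz^{\opt}\in\R^{N}_{>0}$, and
$\bz^{(\ell)}\to\bz^{\opt}$ for every $\bz^{(1)}\in\R^{N}_{>0}$.
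\end{theorem}

\begin{proof}
Consider the matrix with positive entries
\begin{equation}
\bS:=\bG^{\top}\diag\Big(\bp\oslash\big((\bG\bz)\odot(\bG\bv)\big)\Big)\,\bG .
\label{Sdef}
\end{equation}
Applying it to $\bz$ or to $\bv$ cancels one factor of the denominator:
\[
\bS\bz=\bG^{\top}\big(\bp\oslash(\bG\bv)\big),\qquad
\bS\bv=\bG^{\top}\big(\bp\oslash(\bG\bz)\big).
\]
These are the denominators in $\bth(\bv)$ and $\bth(\bz)$,
respectively. Hence, for each $j$,
\begin{equation}
\left(\frac{\theta_{j}(\bz)}{\theta_{j}(\bv)}\right)^{1/r}
=\frac{(\bS\bz)_{j}}{(\bS\bv)_{j}}
=\sum_{m=1}^{N}\frac{S_{jm}v_{m}}{(\bS\bv)_{j}}\cdot\frac{z_{m}}{v_{m}} .
\label{mean}
\end{equation}
The right side is a weighted mean of the ratios $z_{m}/v_{m}$, so its
logarithm is at most $\dT(\bz,\bv)$ in absolute value. This is
(\ref{contraction}), and Proposition \ref{Banach} gives the rest.
\end{proof}

The weights in (\ref{mean}) are strictly positive, so the mean equals
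an extreme ratio only when all the ratios agree. Therefore equality
holds in (\ref{contraction}) if and only if $\bz$ is a multiple of
$\bv$. In particular, the constant $r$ cannot be lowered. We finish by
recovering \cite[Corollary 3]{ch}.

\begin{corollary}
The pairs $(\by^{(\ell)},\bz^{(\ell)})$ in (\ref{iteration}) converge
to the unique solution $(\by^{\opt},\bz^{\opt})$ of (\ref{system}) in
$\R^{N}_{\geq0}\times\R^{N}_{>0}$. If $\bp>\bm{0}$, then
$\by^{\opt}>\bm{0}$ and $\brh^{(\ell)}\to\brh_{k}$.
\end{corollary}

\begin{proof}
Since $1/r=1+\beta\epsilon/h$, the system (\ref{system}) says exactly
that $\by=\bp\oslash(\bG\bz)$ and $\bz=\bth(\bz)$. By Theorem
\ref{ThmConv}, it has one solution, and $\bz^{(\ell)}\to\bz^{\opt}$. By
continuity, $\by^{(\ell)}\to\by^{\opt}=\bp\oslash(\bG\bz^{\opt})$ and
$\brh^{(\ell)}\to\bz^{\opt}\odot(\bG^{\top}\by^{\opt})$. For
$\bp>\bm{0}$, the first limit is positive, and the second is $\brh_{k}$
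by Theorem \ref{ThmOpt}.
\end{proof}

\section{Numerical Example}
We illustrate (\ref{identity}) on an example that can be checked by
hand. Take any $\bxi$ and $r$ as in Theorem \ref{ThmConv}, and
\[
\bG=\begin{pmatrix}1&\frac12\\[2pt] \frac12&1\end{pmatrix},\;\;
\bp=\begin{pmatrix}\frac12\\[2pt] \frac12\end{pmatrix},\;\;
\bz=\begin{pmatrix}1\\4\end{pmatrix},\;\;
\bv=\begin{pmatrix}1\\1\end{pmatrix}.
\]
This $\bG$ arises from two stationary points at squared distance
$2\epsilon\log 2$. We have $\bG\bz=(3,\frac92)^{\top}$ and
$\bG\bv=(\frac32,\frac32)^{\top}$, so the denominators in $\bth(\bz)$
and $\bth(\bv)$ are $(\frac29,\frac7{36})^{\top}$ and
$(\frac12,\frac12)^{\top}$. They equal $\bS\bv$ and $\bS\bz$, where
(\ref{Sdef}) gives
\[
\bS=\frac{1}{108}\begin{pmatrix}14&10\\10&11\end{pmatrix}.
\]
Thus
\begin{equation}
\big(\bth(\bz)\oslash\bth(\bv)\big)^{1/r}
=\big(\tfrac94,\tfrac{18}{7}\big)^{\top},
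\label{example}
\end{equation}
and both entries lie strictly between the ratios $1$ and $4$.

The example also shows why the regrouping mentioned in Section I fails.
With $\bm{\eta}:=\bxi\oslash(\bG^{\top}\bp)$, the maps analyzed in the
proofs in \cite{ch} and \cite{ch2} are $(\bm{\eta}\oslash(\bG\bz))^{r}$
and $(\bm{\eta}\odot(\bG\bz))^{r}$. In place of (\ref{example}), they
would give $(\frac12,\frac13)^{\top}$ and $(2,3)^{\top}$, so neither is
the iteration (\ref{iteration}). The second corresponds to
(\ref{identity}) with $\bG$ in place of $\bS$.

For the values $\beta=1$, $\epsilon=5\times10^{-2}$ and $h=10^{-3}$
used in the simulations of \cite{ch}, we get $r=1/51$. Each pass of
(\ref{iteration}) then divides $\dT(\bz^{(\ell)},\bz^{\opt})$ by at
least $51$, whatever the number and location of the points.

\section{Conclusions}
We proved the convergence theorem of Caluya and Halder from an identity
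which expresses the ratio of two images under the iteration as a power
of a weighted mean. The identity replaces the two half-step estimates
of earlier proofs, and shows that the exact contraction constant is
$1/(1+\beta\epsilon/h)$. It uses no property of the kernel other than
positivity, so it applies to any finite transport cost.

\end{document}
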